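\documentclass[twoside,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\tr}{\mathrm{tr}}

\title{On the Gradient Complexity of Initialization for\\ Low-Rank Semidefinite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Factorization methods for low-rank semidefinite optimization are usually analyzed in two stages: an initialization reaches a neighborhood of the rank-$r$ solution, and a local method finishes the work. For their variance reduced method, Zeng, Zha, Ma and Yao state that logarithmically many projected gradient steps provide the initialization, whenever the loss is convex, smooth and restricted strongly convex with condition number $\kappa\le 64(\sqrt2-1)\approx 26.5$. We show that no first-order initialization has this property. For all large $r$ and all $p\ge 6r$, there are noiseless least-squares problems on $p\times p$ matrices with $\kappa=10$ on which every randomized algorithm needs $\Omega(r^2)$ gradient evaluations to improve on the first projected gradient step by a constant factor. The gradients are exact, the queries may have any rank, and computation is unlimited. The bound is tight when $p=O(r)$. More generally, if restricted strong convexity holds at rank $kr$ for a fixed integer $k$, the bound holds at $\kappa=8k+2$ for $p\ge(4k+2)r$. This value is optimal within a factor of two: for least squares with known trace, a dimension-free linear rate is available when $\kappa<(\sqrt k+\sqrt{k+1})^2$. The proof turns a barrier in the overlap of two candidate solutions into a lower bound on adaptive matrix-vector queries.
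\end{abstract}

\section{Introduction}

Matrix sensing, phase retrieval and ordinal embedding all lead to problems of the form
\begin{equation}\label{eq:problem}
\min_{X\in\Sy^p}\ f(X)=\frac1n\sum_{i=1}^n f_i(X)\quad\text{s.t.}\quad X\succeq0,
\end{equation}
where the $f_i$ are convex and $L$-smooth, and one seeks a minimizer $X^*$ of rank $r$. Following \citet{BM03}, scalable methods write $X=UU^T$ with $U\in\R^{p\times r}$. Their analysis typically assumes that $f$ is $\mu$-strongly convex between matrices of low rank, which is called restricted strong convexity (RSC). Factored gradient descent then converges linearly from a good initial point \citep{BKS16}.

\citet{ZZMY21} proposed a stochastic variance reduced gradient method for \eqref{eq:problem}, called SVRG-SDP. To pass from local to global convergence, they start it with projected gradient descent on the convex problem, as \citet{ZMY19} did for stochastic gradient descent. Their Section 3.3 states that this reaches the local region in logarithmically many steps whenever $1<\kappa=L/\mu\le64(\sqrt2-1)$. This raises the question of how large $\kappa$ can be if the initialization is chosen in the best possible way.

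The negative results we know of at constant $\kappa$ concern particular methods. We quote them with $\kappa=(1+\delta)/(1-\delta)$, where $\delta$ is the restricted isometry constant of order $2r$. The factored objective can have spurious second-order critical points at $\kappa=3$ \citep{ZJSL18}. Nuclear norm minimization succeeds for $\kappa<3+2\sqrt2$ and can fail above this value \citep{CZ14}, as \citet{DG09} had found for $\ell_1$ minimization. Sharp results are also available for iterative thresholding \citep{LB20} and for the nonconvex matrix LASSO \citep{MZ26}. Such results leave room for another method, for instance a randomized one, to be fast.

Lower bounds for quadratic problems that cover all randomized algorithms come from matrix-vector query complexity \citep{SER18,BHSW20,DEM26,Zh26}. They are polynomial in the dimension only when the condition number, inverse gap or inverse accuracy is also polynomial. Their proofs hide a uniformly distributed vector or subspace. Here the algorithm knows that the hidden object is a low-rank matrix, and may exploit this in nonlinear ways. \citet{CMW20} do treat structured signals, but for a class of iterations with separable nonlinearities and a number of steps that stays fixed as the dimension grows.

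In this paper, we show that already for least squares with $\kappa=10$, every randomized first-order method needs $\Omega(r^2)$ gradient evaluations (Theorem \ref{thm:main}). For $p=6r$ this is, up to a constant, the cost of reading the entire Hessian. The result extends to RSC at rank $kr$ with $\kappa=8k+2$, and for each $k$ it determines within a factor of two the condition number at which fast initialization becomes impossible (Proposition \ref{prop:upper}). We know of no earlier polynomial lower bound for least squares that holds at a constant restricted condition number against all adaptive algorithms. Table \ref{tab:comp} gives a comparison. We also show by a small example that the particular initialization of \citet{ZZMY21} can fail with $\kappa$ arbitrarily close to one (Proposition \ref{prop:pgd}).

The main difficulty is that a quadratic cannot be locally flat, so the usual device of hiding the solution in a small region is not available. Every query reveals an exact linear equation satisfied by $X^*$. Our key tool is an \emph{overlap barrier lemma} (Lemma \ref{lem:barrier}). It shows that, for any query strategy, the correlation between the solution and the explored subspace is exponentially unlikely to take an intermediate value. One query can multiply this correlation only by a constant, so it never crosses the forbidden range.

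The ingredients have the following origins. Planting a structured vector in a random subspace is a standard source of conjecturally hard problems \citep{BKW20}. The invariance of the unexplored part of a random matrix is used as in \citet{BHSW20}. Restricting a second moment to small overlaps is the idea behind the Franz--Parisi criterion of \citet{BEHSWZ22}, who relate it to low-degree tests and local Markov chains. What we add is a comparison of two-replica laws that survives adaptive, noiseless queries.

\begin{table}[t]
\centering\small
\caption{Negative results for quadratic losses. In the fourth row $\kappa$ is the ordinary condition number of a positive definite linear system.}\label{tab:comp}
\smallskip
\begin{tabular}{llll}\toprule
Reference & Methods covered & Condition & Conclusion\\\midrule
\citet{ZJSL18} & local search on $U$ & $\kappa=3$ & spurious points\\
\citet{CZ14} & nuclear norm & $\kappa>3+2\sqrt2$ & recovery can fail\\
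\citet{LB20} & iterative thresholding & large $\kappa$ & rank $\Omega(\kappa r)$ needed\\
\citet{DEM26} & all randomized & large $\kappa$ & $\Omega(\sqrt\kappa\log\frac1\epsilon)$ queries\\
\textbf{This paper} & all randomized & $\kappa=10$, $p\ge6r$ & $\Omega(r^2)$ queries\\\bottomrule
\end{tabular}
\end{table}

Section \ref{sec:model} describes the algorithms and the hard instances. Section \ref{sec:results} states the results, and Section \ref{sec:proof} proves the key lemma and the main theorem. Section \ref{sec:conclusion} concludes. The remaining proofs are in the appendices.

We equip the space $\Sy^p$ of symmetric matrices with the trace inner product, and write $\Sy^p_+$ and $\Sy^p_0$ for its positive semidefinite and traceless elements. The norms $\|\cdot\|_F$ and $\|\cdot\|_2$ are the Frobenius and spectral norms, and $\sigma_r$ is the $r$-th largest singular value. The orthogonal projection onto a subspace $V$ is $P_V$. Uniform distributions on spheres and on sets of subspaces are the rotation invariant ones.

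\section{First-Order Schemes and a Hard Family}\label{sec:model}

\subsection{First-Order Schemes}

A \emph{first-order algorithm} chooses $X\in\Sy^p$ and receives $f(X)$ and the whole matrix $\nabla f(X)$, both exactly. Each query, and the final output, is an arbitrary Borel function of the previous answers and of a random seed. In all our examples $f_1=\dots=f_n=f$, so a component gradient is the same as a full gradient.

The model contains SVRG-SDP, with any mini-batch size, update frequency and step sizes. On our examples its update is
\begin{equation}\label{eq:svrg}
U\leftarrow U-\eta\nabla f(UU^T)U.
\end{equation}
It also contains the initialization in Algorithm 2 of \citet{ZZMY21},
\begin{equation}\label{eq:pgd}
X^0=0,\qquad X^{t+1}=\mathrm{Proj}_{\Sy^p_+}\big(X^t-L^{-1}\nabla f(X^t)\big),
\end{equation}
which returns a rank-$r$ factor of the last iterate. If that iterate has rank above $r$, we take this to mean a factor of a best rank-$r$ approximation.

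\subsection{The Hard Family}\label{sec:family}

Fix an integer $k\ge1$ and a small constant $\beta=\beta(k)\in(0,1/4]$, to be chosen in Lemma \ref{lem:rsc}. Set
\[
\theta=\frac1{4k+2},\qquad p_0=(4k+2)r,\qquad N=\dim\Sy_0^{p_0},\qquad d=\lceil\beta N\rceil .
\]
Let $\Pi$ be a uniformly random orthogonal projector of rank $r$ on $\R^{p_0}$. Its normalized traceless part is
\begin{equation}\label{eq:E}
E=\frac{\Pi-\theta I}{\sqrt{(1-\theta)r}}\in\Sy_0^{p_0},\qquad \|E\|_F=1 .
\end{equation}
Let $V$ be uniform among the $d$-dimensional subspaces of $\Sy_0^{p_0}$ that contain $E$. For $p\ge p_0$, embed $\Sy^{p_0}$ in $\Sy^p$ as the leading block, and define
\begin{equation}\label{eq:hard}
X^*=\Pi,\qquad f(X)=\tfrac12\big\|(\mathrm{Id}-P_V)(X-X^*)\big\|_F^2 .
\end{equation}
Since $(\mathrm{Id}-P_V)X^*=\theta I_{p_0}$, we have
\begin{equation}\label{eq:oracle}
\nabla f(X)=X-P_VX-\theta I_{p_0},\qquad f(X)=\tfrac12\|\nabla f(X)\|_F^2 .
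\end{equation}
A query therefore amounts to one multiplication by $P_V$. The convex problem is trivial, as \eqref{eq:pgd} reaches the minimizer $\theta I_{p_0}$ in one step. The task is to find the minimizer of rank $r$.

\section{Complexity of Initialization}\label{sec:results}

\subsection{Assumptions and Error Metric}

Let $\mathcal D_s$ be the set of symmetric matrices with at most $s$ positive and at most $s$ negative eigenvalues. These are exactly the differences of two positive semidefinite matrices of rank at most $s$.

\begin{assumption}\label{ass}
The loss is $f(X)=\frac12\langle X-X^*,\mathcal H(X-X^*)\rangle$, where $X^*\succeq0$ has rank $r$, the operator $\mathcal H$ is self-adjoint on $\Sy^p$, and
\begin{enumerate}
\item[(a)] $0\preceq\mathcal H\preceq L\cdot\mathrm{Id}$;
\item[(b)] $\langle D,\mathcal HD\rangle\ge\mu\|D\|_F^2$ for all $D\in\mathcal D_{kr}$.
\end{enumerate}
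\end{assumption}

Part (a) says that $f$ is convex and $L$-smooth, and part (b) is RSC at rank $kr$. For every $k\ge1$ they imply Assumption 1 of \citet{ZZMY21}. We put $\kappa=L/\mu$. As in that paper, a factor is compared with a factor $U^*$ of $X^*$ through
\[
\mathcal E(U,U^*)=\min_{R^TR=I_r}\|U-U^*R\|_F^2 .
\]

\subsection{A Lower Bound for All Schemes}

\begin{theorem}[Lower bound]\label{thm:main}
For every integer $k\ge1$ and every $\varepsilon\in(0,1)$ there are $c>0$ and $r_0$ with the following property. Let $r\ge r_0$ and $p\ge(4k+2)r$, and consider a randomized first-order algorithm that makes at most $cr^2$ queries. Then there is a loss satisfying Assumption \ref{ass} with
\[
L=1,\qquad \kappa=8k+2,\qquad X^*\text{ an orthogonal projector},
\]
on which, with probability at least $0.9$,
\[
\|\hat X-X^*\|_F^2\ge(1-\theta-\varepsilon)r
\qquad\text{or}\qquad
\mathcal E(\hat U,U^*)\ge(1-\theta-\varepsilon)r,
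\]
according as the algorithm outputs $\hat X\in\Sy^p$ or $\hat U\in\R^{p\times r}$. Here $\theta=1/(4k+2)$.
\end{theorem}

The proof is in Section \ref{sec:proof}. On these instances the first iterate of \eqref{eq:pgd} has squared error $(1-\theta)r$. The theorem says that $cr^2$ queries do essentially no better, even if $L$, $\mu$ and the spectrum of $X^*$ are known.

For comparison, the guarantee stated by \citet{ZZMY21} would give $\mathcal E\le\frac{8(\sqrt2-1)}{9\kappa}<1$ after $O(\log r)$ gradients. The values $\kappa=10,18,26$, which correspond to $k=1,2,3$, all lie in their range. Hence the guarantee cannot be recovered by changing the initialization, nor by assuming RSC at rank $3r$.

\begin{remark}[Tightness in $r$]
The gradients at $0$ and at a basis of $\Sy^p$ determine $\nabla f$, and by RSC, $X^*$ is its only positive semidefinite zero of rank at most $r$. So $1+p(p+1)/2$ queries suffice. For fixed $k$, $\kappa=8k+2$ and $(4k+2)r\le p=O(r)$, the query complexity is therefore $\Theta(r^2)$.
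\end{remark}

A common way to cope with a large $\kappa$ is to allow an output of larger rank. For iterative thresholding, a rank of order $\kappa r$ is necessary and sufficient \citep{LB20}. The necessity extends to all first-order algorithms with a subquadratic number of queries.

\begin{corollary}[Rank inflation]
In Theorem \ref{thm:main}, if the output $\hat X$ is positive semidefinite of rank at most $kr=(\kappa-2)r/8$, then $f(\hat X)\ge(\frac12-\varepsilon)f(0)$ with probability at least $0.9$, although $f(X^*)=0$.
\end{corollary}

Indeed, RSC gives $f(\hat X)\ge(1-\theta-\varepsilon)r/(2\kappa)$, while $f(0)=\theta r/2$ by \eqref{eq:oracle} and $\kappa\theta=2(1-\theta)\ge1$.

\subsection{Projected Gradient Initialization}

The next proposition shows that $8k+2$ cannot be lowered by a factor of two. Its threshold is that of \citet{CZ14}, and we do not claim it as new. We include a short proof adapted to Assumption \ref{ass}.

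\begin{proposition}\label{prop:upper}
Let Assumption \ref{ass} hold with $\kappa<(\sqrt k+\sqrt{k+1})^2$, and suppose that $\tr X^*$ is known. Run \eqref{eq:pgd} with the projection taken onto $\{X\succeq0:\tr X\le\tr X^*\}$. Then
\[
\|X^t-X^*\|_F^2\le(1-\omega^2)^t\|X^*\|_F^2,\qquad \omega=\kappa^{-1/2}-(\sqrt{k+1}-\sqrt k)>0 .
\]
\end{proposition}

Note that $8k+2<2(\sqrt k+\sqrt{k+1})^2$. For least squares with known trace and $k=1$, the best constant that could replace $64(\sqrt2-1)$ thus lies between $3+2\sqrt2\approx5.83$ and $10$.

Without the trace constraint, no constant above one is admissible for \eqref{eq:pgd}. The argument in Appendix C of \citet{ZZMY21} applies a contraction estimate for strongly convex functions. That estimate is valid if $f$ is strongly convex on all of $\Sy^p_+$, but it does not follow from RSC.

\begin{proposition}\label{prop:pgd}
For each $p\ge5$ there is a loss satisfying Assumption \ref{ass} with $k=1$, $r=2$ and $\kappa=(p-1)/(p-4)$ on which the following holds. After any positive number of steps of \eqref{eq:pgd}, the returned factor and all subsequent iterates of \eqref{eq:svrg} satisfy $\mathcal E(U,U^*)\ge\sigma_r(X^*)$.
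\end{proposition}

Both propositions are proved in Appendix C.

\section{Overlap Barrier Lemma and Proof of Theorem \ref{thm:main}}\label{sec:proof}

The key lemma concerns a general prior on the unit sphere of $\R^N$. Condition (i) says that small overlaps are almost as rare as under the uniform distribution, and the constant in its exponent matters. Condition (ii) says that the prior has dimension proportional to $N$. Some such condition is needed, since one exact equation can identify a point of a finite set.

\begin{lemma}[Overlap barrier]\label{lem:barrier}
Given $\beta\in(0,1/4]$ and $\alpha,y_0,\varepsilon>0$, there is $c>0$ such that the following holds for all large $N$. Let $\pi$ be a probability measure on the unit sphere of $\R^N$ such that
\begin{enumerate}
\item[(i)] for independent $E,E'\sim\pi$ and $0\le y\le y_0$, \ $\PP(\langle E,E'\rangle\ge y)\le e^{-(1-\beta/4)Ny^2/2}$;
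\item[(ii)] every Euclidean ball of radius $s$ has $\pi$-measure at most $(12s)^{\alpha N}$.
\end{enumerate}
Let $E\sim\pi$, and let $V$ be uniform among the subspaces of dimension $d=\lceil\beta N\rceil$ containing $E$. If an algorithm makes $T\le cN$ adaptive queries $z\mapsto P_Vz$ and outputs $\hat E\in\R^N$, then
\[
\PP\big(\langle\hat E,E\rangle>\varepsilon\|\hat E\|\big)\le e^{-cN}.
\]
\end{lemma}

\begin{proof}
By conditioning on the seed, we may take the algorithm to be deterministic. Decrease $y_0$ so that $y_0^2\le\beta/4$, and put
\[
\eta=y_0^2/32,\qquad x=\min\{\beta\eta/32,\ \varepsilon^2/8\}.
\]
We take $c$ small enough that $T+1\le d/2$ and $4T\le\alpha N$. In Steps 1--4 we assume that $\pi$ has a bounded density $\varphi$ with respect to the uniform distribution $\sigma$, and we allow an extra factor $2$ on the right side of (i). Step 5 removes the density assumption.

\medskip\noindent\textbf{Step 1: the unexplored subspace.}
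Let $\QQ$ be the law under which $V$ is a uniform $d$-dimensional subspace and $E$ is uniform on its unit sphere. Under $\QQ$ we have $E\sim\sigma$, and given $E$, the subspace $V$ is uniform among those containing $E$. Hence $d\PP=\varphi(E)\,d\QQ$.

Let $\mathcal F_t$ be generated by the first $t$ answers, and set
\[
V_t=\mathrm{span}\{P_Vz_j:j\le t\},\qquad K_t=\mathrm{span}\{z_j,P_Vz_j:j\le t\}.
\]
The action of $P_V$ on $K_t$ is known at time $t$. We may therefore assume that $z_{t+1}$ is a unit vector orthogonal to $K_t$. Write $F_t=K_t\oplus\R z_{t+1}$, and choose a final vector $z_{T+1}$ so that $\hat E\in F_T$.

Almost surely $\dim V_t=t$ and $\dim K_t=2t$. Under $\QQ$, given $\mathcal F_t$,
\begin{equation}\label{eq:hidden}
V=V_t\oplus V',\quad\text{with $V'$ uniform among the $(d-t)$-dimensional subspaces of $K_t^\perp$.}
\end{equation}
This follows by induction. The next answer splits $z_{t+1}$ into a vector in $V'$ and a vector orthogonal to $V'$, both nonzero almost surely. Orthogonal maps that fix $K_{t+1}$ pointwise preserve both this answer and the law of $V'$.

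\medskip\noindent\textbf{Step 2: two replicas.}
Let $\nu_t$ be the law of $E$ given $\mathcal F_t$ under $\QQ$. Let $\nu_t^{(2)}$ be the law, given $\mathcal F_t$ under $\QQ$, of two independent uniform points $E,E'$ on the unit sphere of the \emph{same} $V$. Write
\[
E=a+\sqrt{1-\|a\|^2}\,u,\qquad a\in V_t,\quad u\in K_t^\perp,\quad\|u\|=1,
\]
and similarly for $E'$. Put $\rho=\langle E,E'\rangle$ and $\rho'=\langle u,u'\rangle$.

Under both $\nu_t\otimes\nu_t$ and $\nu^{(2)}_t$, the pair $(a,a')$ has the same law and is independent of $(u,u')$. Under both, the law of $(u,u')$ is invariant under orthogonal maps of $K_t^\perp$, so it is determined by the law of $\rho'$. The overlap of two independent uniform unit vectors in $\R^j$ has density $c_j(1-y^2)^{(j-3)/2}$, where $c_j\sim\sqrt{j/(2\pi)}$. By \eqref{eq:hidden}, the relevant dimension is $j=N-2t$ for the first law and $j=d-t$ for the second. Therefore
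\begin{equation}\label{eq:RN}
\frac{d(\nu_t\otimes\nu_t)}{d\nu_t^{(2)}}=\frac{c_{N-2t}}{c_{d-t}}(1-\rho'^2)^{(N-d-t)/2}.
\end{equation}
By the tower property and the case $t=0$ of \eqref{eq:RN},
\begin{equation}\label{eq:tower}
\E_\QQ\,\nu_t^{(2)}=\nu_0^{(2)}=\frac{c_d}{c_N}(1-\rho^2)^{-(N-d)/2}\,\sigma\otimes\sigma .
\end{equation}
The right side does not depend on the algorithm.

Let $G_t=\{E:\|P_{K_t}E\|^2\le\eta\}$. Projection onto $K_t^\perp$ does not increase the Gram determinant of $(E,E')$. So for $E,E'\in G_t$ we have
\[
1-\rho'^2\le\min\{1,\ (1-\rho^2)/(1-\eta)^2\}.
\]
Insert this in \eqref{eq:RN}, drop the restriction to $G_t$, and apply \eqref{eq:tower}. The product of the two constant prefactors is at most $2$ for large $N$, and we obtain
\begin{equation}\label{eq:pair}
\E_\QQ\iint_{G_t\times G_t}\mathbf 1_{\rho\ge x}\,\varphi(E)\varphi(E')\,d\nu_t\,d\nu_t\le 2J,
\end{equation}
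where
\[
J=\E_{\pi\otimes\pi}\Big[\mathbf 1_{\rho\ge x}\min\big\{(1-\rho^2)^{-(N-d)/2},\ (1-\eta)^{-N}(1-\rho^2)^{-t/2}\big\}\Big].
\]

\medskip\noindent\textbf{Step 3: bounding $J$.}
For $x\le\rho\le y_0$ we use the first term of the minimum. Since $\rho^2\le\beta/4$, its logarithm is at most
\[
\frac{1-\beta}{1-\beta/4}\cdot\frac{N\rho^2}{2}\le\Big(1-\frac{3\beta}4\Big)\frac{N\rho^2}2 .
\]
Cut $[x,y_0]$ into at most $N$ intervals of length at most $1/N$. By (i), the interval with left endpoint $y$ contributes at most
\[
2e^{-(1-\beta/4)Ny^2/2}\,e^{(1-3\beta/4)N(y+1/N)^2/2}\le6e^{-\beta x^2N/4}.
\]

For $\rho>y_0$ we use the second term, together with $1-\rho^2\ge1-\rho=\|E-E'\|^2/2$. By (ii) and $4t\le\alpha N$,
\[
\E\|E-E'\|^{-2t}\le12^{2t}\frac{\alpha N}{\alpha N-2t}\le2\cdot144^t .
\]
By (i), $\PP(\rho\ge y_0)\le2e^{-Ny_0^2/4}$. The Cauchy--Schwarz inequality bounds the contribution of this range by
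\[
e^{2\eta N}\big(2e^{-Ny_0^2/4}\big)^{1/2}\big(2\cdot288^t\big)^{1/2}\le2\cdot17^te^{-Ny_0^2/16}.
\]
Since $y_0^2/16\ge\beta x^2/4$, we conclude that
\begin{equation}\label{eq:J}
J\le8N\cdot17^t\,e^{-\beta x^2N/4}.
\end{equation}

\medskip\noindent\textbf{Step 4: the barrier is not crossed.}
Let $w$ be an $\mathcal F_t$-measurable unit vector. Put $A=G_t\cap\{E:\langle w,E\rangle\ge\sqrt{2x}\}$ and $Z=\int_A\varphi\,d\nu_t$, so that $\PP(E\in A)=\E_\QQ Z$. Using $\rho\le x+\mathbf 1_{\rho\ge x}$, we get
\[
2xZ^2\le\Big\|\int_AE\,\varphi(E)\,d\nu_t\Big\|^2
\le xZ^2+\iint_{G_t\times G_t}\mathbf 1_{\rho\ge x}\,\varphi(E)\varphi(E')\,d\nu_t\,d\nu_t .
\]
Hence $\PP(E\in A)\le(2J/x)^{1/2}$ by \eqref{eq:pair}. Now let $w$ range over a $\frac12$-net of the unit sphere of $F_t$ with at most $5^{2t+1}$ points. Some net point satisfies $\langle w,E\rangle\ge\|P_{F_t}E\|/2$, and therefore
\begin{equation}\label{eq:bad1}
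\PP\big(E\in G_t,\ \|P_{F_t}E\|^2\ge8x\big)\le5^{2t+1}(2J/x)^{1/2}.
\end{equation}

Next we bound the effect of one query. Given $\mathcal F_t$ and $E$, the law of $V$ is the same under $\PP$ and $\QQ$. Namely, $V'$ is spanned by $u$ and a uniform $(d-t-1)$-dimensional subspace of $K_t^\perp\cap u^\perp$. Thus
\[
\|P_Vz_{t+1}\|^2=\langle z_{t+1},u\rangle^2+(1-\langle z_{t+1},u\rangle^2)B\ge B,
\]
where $B$ is the squared length of the projection of a fixed unit vector onto that uniform subspace. Since $d-t-1\ge\beta N/2$, Lemma \ref{lem:DG} with $\gamma=1/2$ gives
\begin{equation}\label{eq:bad2}
\PP\big(\|P_Vz_{t+1}\|^2<\beta/4\big)\le(\sqrt e/2)^{\beta N/4}.
\end{equation}

Suppose that none of the events in \eqref{eq:bad1} and \eqref{eq:bad2} occurs for $0\le t\le T$. Clearly $E\in G_0$. If $E\in G_t$, then $\|P_{F_t}E\|^2<8x$. Because $E\in V$,
\[
\|P_{K_{t+1}}E\|^2=\|P_{K_t}E\|^2+\frac{\langle z_{t+1},E\rangle^2}{\|P_Vz_{t+1}\|^2}\le\frac4\beta\|P_{F_t}E\|^2\le\frac{32x}\beta\le\eta,
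\]
so $E\in G_{t+1}$. By induction, $\|P_{F_T}E\|^2<8x\le\varepsilon^2$, and hence $\langle\hat E,E\rangle\le\varepsilon\|\hat E\|$. By \eqref{eq:J}, the excluded events have total probability at most $e^{-cN}$ if $c$ is small enough and $N$ is large. This choice does not depend on $\varphi$.

\medskip\noindent\textbf{Step 5: singular priors.}
Let $\pi$ be as in the statement, and let $\zeta>0$. The algorithm consists of $T+1$ Borel maps between Euclidean spaces. Apply the theorems of Lusin and Tietze to each map, with respect to the law of its input. This gives an algorithm made of continuous maps whose run agrees with the original one with probability at least $1-\zeta$. For the new algorithm, the success event $\langle\hat E,E\rangle>\varepsilon\|\hat E\|$ is an open set of pairs $(E,P_V)$.

Let $R$ be independent of $(E,V)$ and Haar distributed on $SO(N)$, conditioned on $\|R-I\|_2\le h$, where $h\le1/(4N)$. The pair $(RE,RV)$ follows the model of the lemma, with a prior that has a bounded density. This prior is a mixture of rotations of $\pi$, so it satisfies (ii). Overlaps change by at most $1/(2N)$, so it satisfies (i) up to a factor $2$. By Steps 1--4, the new algorithm succeeds on $(RE,RV)$ with probability at most $e^{-cN}$.

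As $h\to0$, the pair $(RE,RV)$ converges to $(E,V)$. Since the success event is open, the same bound holds for $(E,V)$. The original algorithm thus succeeds with probability at most $e^{-cN}+\zeta$, and $\zeta$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Draw $f$ from the family \eqref{eq:hard}. Its Hessian is an orthogonal projector, so Assumption \ref{ass}(a) holds with $L=1$. By Lemma \ref{lem:rsc}, part (b) holds with $\mu=1/(8k+2)$ with probability $1-o(1)$ as $r\to\infty$. By Lemma \ref{lem:prior}, the law of $E$ satisfies the conditions of Lemma \ref{lem:barrier}, with constants depending only on $k$. By \eqref{eq:oracle}, each query can be answered by one multiplication by $P_V$ on $\Sy_0^{p_0}$. Also $N\ge r^2$.

Suppose that the output is $\hat X$, and let $\hat E$ be its orthogonal projection onto $\Sy_0^{p_0}$. With probability $1-o(1)$ we have $\langle\hat E,E\rangle\le\varepsilon\|\hat E\|_F$, and then
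\[
\|\hat X-X^*\|_F^2\ge\big\|\hat E-\sqrt{(1-\theta)r}\,E\big\|_F^2\ge(1-\varepsilon^2)(1-\theta)r\ge(1-\theta-\varepsilon)r .
\]

Suppose that the output is $\hat U$. Let $\hat\Pi$ be a rank-$r$ projector whose range contains that of $\hat U$, and let $\hat E$ be the projection of $\hat\Pi$ onto $\Sy_0^{p_0}$. Then $\|\hat E\|_F\le\sqrt r$, and with probability $1-o(1)$,
\[
\langle\hat\Pi,X^*\rangle=\theta\langle\hat\Pi,I_{p_0}\rangle+\sqrt{(1-\theta)r}\,\langle\hat E,E\rangle\le(\theta+\varepsilon)r .
\]
It follows that $\mathcal E(\hat U,U^*)\ge\|(I-\hat\Pi)U^*\|_F^2=r-\langle\hat\Pi,X^*\rangle\ge(1-\theta-\varepsilon)r$.

In both cases the conclusion holds with probability $1-o(1)$ even after conditioning on Assumption \ref{ass}. By averaging, for large $r$ it holds with probability at least $0.9$ on some fixed admissible instance.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

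Smoothness and RSC with a moderate condition number do not make initialization cheap. For least squares with $\kappa=10$ and $p\ge6r$, every randomized first-order method needs $\Omega(r^2)$ gradients, while for $\kappa<3+2\sqrt2$ and known trace a dimension-free linear rate is available. A global guarantee for SVRG-SDP in the range $\kappa\le64(\sqrt2-1)$ therefore needs a further hypothesis, such as strong convexity on the whole cone.

Our bound is asymptotic in $r$, its constant is small, and it does not concern local convergence. We have not determined the exact threshold between $3+2\sqrt2$ and $10$, nor whether the complexity grows with $p$ when $p\gg r$.

\appendix
\section*{Appendix A. Preliminary Lemmas}

The first two lemmas are quoted from the literature.

\begin{lemma}[{\citealp[Lemma 2.2]{DG03}}]\label{lem:DG}
Let $u$ be a uniform unit vector in $\R^j$, and let $P$ be a fixed orthogonal projector of rank $\ell$. For $0<\gamma<1$,
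\[
\PP\big(\|Pu\|^2\le\gamma\ell/j\big)\le(\gamma e^{1-\gamma})^{\ell/2}.
\]
By invariance, the same holds when $u$ is fixed and $P$ is uniform.
\end{lemma}

\begin{lemma}[{\citealp{MS86}; \citealp[Chapter 5]{Me19}}]\label{lem:conc}
There is an absolute constant $c_0>0$ such that the following hold for $j\ge3$ and $s>0$.
\begin{enumerate}
\item[(a)] If $h$ is $1$-Lipschitz on the unit sphere of $\R^j$, then $\PP(h\le\mathrm{median}(h)-s)\le2e^{-c_0js^2}$.
\item[(b)] If $h$ is $1$-Lipschitz on $SO(j)$ in the Frobenius norm, then $\PP(h\ge\E h+s)\le2e^{-c_0js^2}$.
\item[(c)] The unit sphere of $\R^j$ has an $s$-net of size at most $(1+2/s)^j$.
\end{enumerate}
\end{lemma}

Let $\delta_s(M)$ be the Frobenius distance from a symmetric matrix $M$ to $\mathcal D_s$.

\begin{lemma}\label{lem:dist}
\begin{enumerate}
\item[(a)] $\delta_s(M)^2$ is the sum of the squared eigenvalues of $M$ that remain after deleting up to $s$ largest positive and up to $s$ most negative ones.
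\item[(b)] If $M'$ is the compression of $M$ to a subspace, then $\delta_s(M')\le\delta_s(M)$.
\item[(c)] If $\delta_s(M)^2\ge\mu\|M\|_F^2$ for all $M$ in a nonzero subspace $V$, then $\|D-P_VD\|_F^2\ge\mu\|D\|_F^2$ for all $D\in\mathcal D_s$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), the Hoffman--Wielandt inequality gives the lower bound and spectral truncation attains it. For (b), compression maps $\mathcal D_s$ into $\mathcal D_s$ and does not increase the Frobenius norm. For (c), the line $\R D$ lies in $\mathcal D_s$. So its angle with every nonzero $M\in V$ has squared sine at least $\mu$.
\end{proof}

\section*{Appendix B. Properties of the Hard Family}

\subsection*{B.1. Restricted Strong Convexity}

The passage below from one random direction to a whole subspace follows Milman's proof of Dvoretzky's theorem \citep{MS86}.

\begin{lemma}\label{lem:rsc}
For each $k$ there is $\beta\in(0,1/4]$ such that, with probability $1-o(1)$ as $r\to\infty$, the loss \eqref{eq:hard} satisfies Assumption \ref{ass}(b) with $\mu=1/(8k+2)$.
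\end{lemma}

\begin{proof}
Write $\delta=\delta_{kr}$. By Lemma \ref{lem:dist}(c), it suffices to show that $\delta(M)\ge\sqrt\mu$ for all unit $M\in V$. Padding with zeros does not change $\delta$, so we work in $\Sy^{p_0}$. Fix $\Pi$. For $G$ on the unit sphere of $E^\perp\subset\Sy_0^{p_0}$, define the $1$-Lipschitz function
\[
h(G)=\min_{a^2+b^2=1}\delta(aE+bG).
\]

\textbf{(a) One random direction.}
Let $G$ be uniform. Up to an error of Frobenius norm $o(1)$ in probability, we may replace $G$ by an isotropic Gaussian element of $\Sy^{p_0}$ with expected squared norm one. Compress to $\ker\Pi$, which has dimension $p'=(4k+1)r$. Then $E$ becomes $-\sqrt{\theta/p'}\,I$, and $G$ becomes a GOE matrix $G'$ with $\|G'\|_F\to1-\theta$ in probability.

Let $\xi$ be the quantile function of the semicircle law on $[-2,2]$. By Wigner's theorem and the convergence of second moments, the quantile function of the eigenvalues of $\sqrt{p'}\,G'$ converges to $(1-\theta)\xi$ in $L^2(0,1)$, in probability.

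Put $\lambda=k/(4k+1)$. If $M'\in\Sy^{p'}$ and the eigenvalues of $\sqrt{p'}M'$ have quantile function $Y$, then Lemma \ref{lem:dist}(a) reads
\[
\delta(M')^2=\Psi(Y):=\int_0^{1-\lambda}Y_+^2+\int_\lambda^1Y_-^2 .
\]
The functional $\sqrt\Psi$ is $1$-Lipschitz on $L^2(0,1)$. Both $\delta$ and the semicircle law are symmetric under a change of sign. Hence Lemma \ref{lem:dist}(b) gives, uniformly in $(a,b)$ and in probability,
\[
\delta(aE+bG)^2\ge\Psi(Y_{a,b})-o(1),\qquad Y_{a,b}=\sqrt\theta\,|a|+(1-\theta)|b|\,\xi .
\]

Let $w=1-2\lambda=(2k+1)/(4k+1)$. The semicircle density is at most $1/\pi$, so $|\xi(v)|\ge\pi|v-\frac12|$. Moreover, $\xi$ is odd about $\frac12$. Therefore
\[
\Psi(Y_{a,b})\ge\int_\lambda^{1-\lambda}Y_{a,b}^2
\ge w\theta a^2+\frac{\pi^2w^3(1-\theta)^2}{12}b^2
=\frac1{8k+2}\Big(a^2+\frac{\pi^2(2k+1)}{24}b^2\Big).
\]
Since $\pi^2(2k+1)/24\ge\pi^2/8>1$, this exceeds $\mu$ when $b\neq0$. When $b=0$, we have $\Psi(Y_{a,b})=(1-\lambda)\theta>w\theta=\mu$. By compactness of the circle, there is $s=s(k)>0$ such that the median of $h$ is at least $\sqrt\mu+2s$ for all large $r$.

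\textbf{(b) All directions.}
The space $V\cap E^\perp$ is the image of a fixed $(d-1)$-dimensional subspace under a uniform rotation of $E^\perp$. Take an $s$-net of the unit sphere of the fixed subspace. By Lemma \ref{lem:conc}(a,c), we have $h\ge\sqrt\mu+s$ on the rotated net, except with probability at most
\[
2(1+2/s)^{\beta N}e^{-c_0(N-1)s^2}.
\]
This is $o(1)$ when $\beta$ is small enough in terms of $s$. On the remaining event, $h\ge\sqrt\mu$ on the whole unit sphere of $V\cap E^\perp$.
\end{proof}

\subsection*{B.2. Overlap of Two Random Projectors}

\begin{lemma}\label{lem:prior}
For each $k$ and $\beta$ there are $\alpha,y_0>0$ such that, for large $r$, the law of $E$ in \eqref{eq:E} satisfies conditions (i) and (ii) of Lemma \ref{lem:barrier}.
\end{lemma}

\begin{proof}
Fix a rank-$r$ projector $\Pi_0$ and the corresponding $E_0$. Below, $C$ depends only on $k$.

\textbf{(i)} We use integration by parts for a Laplace eigenfunction, in the spirit of \citet{Me09}. By invariance it suffices to consider $\rho=\langle E,E_0\rangle$, where $E=OE_0O^T$ and $O$ is Haar distributed on $SO(p_0)$. Let $\Omega$ run over an orthonormal basis of the skew-symmetric matrices. Then $\sum\Omega^2=-\frac{p_0-1}2I$, and $\sum\Omega E\Omega=\frac12E$ because $E$ is symmetric and traceless. Hence $\sum[\Omega,[\Omega,E]]=-p_0E$, and on $SO(p_0)$ we have
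\[
\Delta\rho=-p_0\rho,\qquad|\nabla\rho|^2=\|[E,E_0]\|_F^2 .
\]
With $\Gamma=(N/p_0)\|[E,E_0]\|_F^2$, integration by parts gives, for smooth $g$,
\begin{equation}\label{eq:stein}
\E[\rho\,g(\rho)]=N^{-1}\E[\Gamma g'(\rho)].
\end{equation}
The group $SO(p_0)$ acts irreducibly on $\Sy_0^{p_0}$, so $\E\rho=0$ and $\E\rho^2=1/N$. Taking $g(y)=y$ in \eqref{eq:stein} yields $\E\Gamma=1$.

Since $\|E\|_2\le Cp_0^{-1/2}$, the commutator $[E,E_0]$ has Frobenius norm at most $Cp_0^{-1/2}$ and is $Cp_0^{-1}$-Lipschitz in $O$. Thus $0\le\Gamma\le C$, and $\Gamma$ is $Cp_0^{-1/2}$-Lipschitz. By Lemma \ref{lem:conc}(b), there is $c'=c'(k,\beta)>0$ with
\[
\PP(\Gamma\ge1+\beta/8)\le2e^{-c'N}.
\]

Let $M(s)=\E e^{s\rho}$, which is at least $1$. For $0\le s\le c'N/2$ and large $N$, \eqref{eq:stein} gives
\[
M'(s)=\frac sN\E[\Gamma e^{s\rho}]\le\frac sN\Big[\Big(1+\frac\beta8\Big)M(s)+2Ce^{s-c'N}\Big]\le\Big(1+\frac\beta4\Big)\frac sNM(s).
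\]
Hence $M(s)\le\exp\big((1+\beta/4)s^2/(2N)\big)$. Markov's inequality with $s=Ny$ proves (i) with $y_0=c'/2$.

\textbf{(ii)} Write $\Pi=\sum_{j=1}^ru_ju_j^T$ for a uniform orthonormal frame $u_1,\dots,u_r$. Then
\[
\|E-E_0\|_F^2=\frac2{(1-\theta)r}\sum_{j=1}^r\|(I-\Pi_0)u_j\|^2 .
\]
If $\|E-E_0\|_F\le s\le1/6$, then at least $r/2$ indices satisfy $\|(I-\Pi_0)u_j\|\le s$. Given its predecessors, $u_j$ is uniform on the unit sphere of a subspace that meets $\ker\Pi_0$ in dimension at least $\ell=p_0-2r\ge2p_0/3$. By Lemma \ref{lem:DG}, each such event has conditional probability at most $(3s)^\ell$. A union bound over sets of indices gives
\[
\PP(\|E-E_0\|_F\le s)\le2^r(3s)^{\ell r/2}\le(6s)^{\ell r/2}.
\]
A ball of radius $s$ that meets the support lies in a ball of radius $2s$ centered on the support. Also $\ell r/2\ge\theta N/3$. This proves (ii) with $\alpha=\theta/3$ for $s\le1/12$, and for larger $s$ the bound is trivial.
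\end{proof}

\section*{Appendix C. Proofs of Propositions \ref{prop:upper} and \ref{prop:pgd}}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Rescale so that $L=1$, and let $M=X^t-X^*\ne0$. Then $M$ has at most $r$ negative eigenvalues and $\tr M\le0$. Let $a>0$ be the Frobenius norm of its negative part. Let $b$ be its $kr$-th largest positive eigenvalue, or $0$ if there are fewer. Let $D\in\mathcal D_{kr}$ keep the negative eigenvalues and the $kr$ largest positive eigenvalues of $M$.

The positive eigenvalues sum to at most $\sqrt r\,a$. Hence $\|M-D\|_F^2\le b(\sqrt r\,a-krb)$, while $\|D\|_F^2\ge a^2+krb^2$. With $y=\sqrt r\,b/a$, the angle $\phi$ between $M$ and $D$ satisfies
\[
\sin^2\phi\le\frac{y-ky^2}{1+y}=2k+1-k(1+y)-\frac{k+1}{1+y}\le(\sqrt{k+1}-\sqrt k)^2 .
\]
Decompose $D/\|D\|_F$ into its components along $M$ and orthogonal to $M$. Assumption \ref{ass} gives
\[
\sqrt\mu\le\frac{\|\mathcal H^{1/2}D\|_F}{\|D\|_F}\le\frac{\|\mathcal H^{1/2}M\|_F}{\|M\|_F}+\sin\phi ,
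\]
so $\langle M,\mathcal HM\rangle\ge\omega^2\|M\|_F^2$. The projection is nonexpansive and fixes $X^*$, and $\mathcal H^2\preceq\mathcal H$. Therefore
\[
\|X^{t+1}-X^*\|_F^2\le\|M-\mathcal HM\|_F^2\le\|M\|_F^2-\langle M,\mathcal HM\rangle\le(1-\omega^2)\|M\|_F^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pgd}]
Let $a=1/(p-1)$, and set
\[
X^*=\mathrm{diag}(1,a/2,0,\dots,0),\qquad Z=\sqrt a\,\mathrm{diag}(-1,0,1,\dots,1),\qquad\mathcal H=\mathrm{Id}-P_{\R Z}.
\]
Then $\|Z\|_F=1$ and $\delta_2(Z)^2=1-3a$. By Lemma \ref{lem:dist}(c), Assumption \ref{ass} holds with $L=1$ and $\mu=(p-4)/(p-1)$. The first iterate of \eqref{eq:pgd} is
\[
X^1=\mathcal HX^*=X^*+\sqrt a\,Z=\mathrm{diag}(1-a,\ a/2,\ a,\dots,a).
\]
Its gradient vanishes, so all later iterates equal $X^1$. Every best rank-two approximation omits the second coordinate, so the returned factor has $e_2^TU=0$.

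Whenever $e_2^TU=0$, we have $e_2^T\nabla f(UU^T)=-\frac a2e_2^T$. Thus \eqref{eq:svrg} preserves $e_2^TU=0$ for any step size. Comparing second rows gives $\mathcal E(U,U^*)\ge a/2=\sigma_2(X^*)$.
\end{proof}

\end{document}
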